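# Almost Global Synchronization of Pulse-Coupled Oscillators at Full Coupling: A Sharp Threshold on Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse-coupled oscillators (PCOs) with the optimal advance-delay phase response curve are known to synchronize globally on a few special graphs, such as chains and cycles. This paper asks what happens on a typical graph. We consider identical oscillators on an undirected graph, at full coupling strength, without delays or refractory period. A graph is called synchronizing if almost every initial condition leads to synchrony. We characterize the connected synchronizing graphs, and we prove that for the Erdős–Rényi graph $G(N,p)$ the property has a sharp threshold at
$$p^*=\frac{\log\log\log N}{\log\log N}.$$
For fixed $\eta\in(0,1)$, with probability tending to one, $G(N,p)$ is synchronizing if $(1+\eta)p^*\le p\le 1-\eta$, and is not if $N^{-1/6}\le p\le(1-\eta)p^*$. Thus almost every graph is synchronizing, while random graphs of mean degree $N/\log\log N$ are not. The negative result persists for all coupling strengths $l\ge 1-1/\log N$.

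## 1 Introduction

Clocks that interact only through pulses describe cardiac cells and fireflies, and they provide a cheap way to keep time in sensor networks. Since the work of Peskin [1] and of Mirollo and Strogatz [2] on all-to-all coupling, a central question has been which networks of pulse-coupled oscillators (PCOs) synchronize when the initial phases are not controlled.

For the advance-delay phase response curve (PRC) of Wang and Doyle [3], phases that start within a half circle synchronize on every connected graph [4,5]. Global results are scarcer. Núñez, Wang and Doyle [6] found the critical coupling strength of the cycle, which tends to the maximal value $l=1$ as the cycle grows, and proposed general graphs as the next problem. Gao and Wang [7] treated chains and directed trees. Other topologies have been reached by tuning the protocol [4,8], by randomizing it [9,10], or by adding memory [11]. Lyu [11] showed, for an inhibitory coupling, that the leaves of a star can keep the center from ever firing. He also raised, for a finite-state model, the problem of characterizing the synchronizing graphs [12].

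For Kuramoto oscillators the corresponding question about typical networks has been answered. After [13,14], Abdalla et al. [15] proved that the random graph $G(N,p)$ synchronizes from almost every initial condition once $p\ge(1+\eta)\log N/N$. Jain, Mizgerd and Sawhney [16] showed that this happens as soon as the random graph process becomes connected. We know of no analogous threshold for PCOs.

In this work we find that threshold for the model of [6] at $l=1$. We first show that the only obstruction to synchrony is a *silencing ring*: an odd number of mutually nonadjacent groups that fire in turn and keep all other nodes silent. We then show that silencing rings disappear from $G(N,p)$ at $p^*=\log\log\log N/\log\log N$, far above the Kuramoto threshold. In particular, neither large degree nor the expansion of a random graph guarantees synchronization of PCOs. The theorem covers $N^{-1/6}\le p\le1-\eta$, and its positive half concerns full coupling.

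Section 2 fixes notation and Section 3 describes the model. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The probabilistic estimates are proved in the Appendix.

## 2 Preliminaries

### 2.1 Basic Notation and Definitions

Logarithms are natural and $\mathbb Z_k$ denotes the integers modulo $k$. Asymptotic statements refer to $N\to\infty$, and inequalities in the probabilistic proofs are asserted for large $N$. The letters $c,C$ denote positive constants that depend only on the parameter $\eta$ of Theorem 2.

For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of the absolute values of the entries. We use $\|X\|\le\|X\|_F\le\|X\|_1$ and
$$\|XY\|_F\le\|X\|_F\|Y\|,\qquad |\operatorname{tr}XY|\le\min\{\|X\|_F\|Y\|_F,\ \|X\|_1\|Y\|\}.\tag{1}$$

### 2.2 Hybrid Systems Preliminaries

Solutions are understood as in [17]. The state flows while it can remain in the flow set, and it may jump from the jump set. Several jumps may occur in succession at one instant. Solutions need not be unique, and all solutions considered are maximal.

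### 2.3 Graph formulation

The network is a simple undirected graph $G$ on a set $V$ of $N$ nodes, and $G[S]$ is the subgraph induced by $S$. In $G(N,p)$ each pair is an edge independently with probability $p$. An event holds *with high probability* (whp) if its probability tends to one. Throughout,
$$s=1-p=e^{-a},\qquad L=\log\log N,\qquad p^*=\frac{\log L}{L}.$$
We use Harris' inequality [18]: under a product measure, increasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.

## 3 Pulse-coupled oscillator networks

### 3.1 Model

We use the model of [6], with natural period 1 and no refractory period. Node $i$ has a phase $x_i\in[0,2\pi]$ that flows according to $\dot x_i=2\pi$. When $x_i=2\pi$ the node fires. Then $x_i^+=0$, and each neighbor $j$ is updated by
$$x_j^+\in x_j+l\,Q(x_j),\qquad Q(x)=\begin{cases}-x,&x<\pi,\\ \{-\pi,\pi\},&x=\pi,\\ 2\pi-x,&x>\pi,\end{cases}$$
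where $l\in(0,1]$ is the coupling strength. At *full coupling*, $l=1$, a pulse resets a phase below $\pi$ and makes a node with phase above $\pi$ fire.

The *offset* of node $i$ at time $t$ is $\varphi_i=t-x_i/2\pi\in\mathbb R/\mathbb Z$. It is constant during flows. A pulse moves the receiver's offset toward the sender's by the fraction $l$ of their distance. An initial condition is *generic* if no two phases differ by exactly $\pi$. Almost every initial condition is generic.

### 3.2 Solutions to the hybrid model

Pulses never increase a phase below $\pi$, so two firings of a node are at least $1/2$ apart. Some node fires in every closed interval of length 1. Hence solutions exist for all time and have infinitely many jumps.

**Proposition 1.** *Let $l=1$. Consider a solution with a generic initial condition, and let $S$ be the set of nodes that fire at least once.*

*(a) All offsets remain in the set of initial offsets, and no pulse is received at phase $\pi$.*

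*(b) After a finite time, each component of $G[S]$ fires as a unit with period 1, so its nodes share a constant final offset.*

*(c) If $v\notin S$, every open half of $\mathbb R/\mathbb Z$ contains the final offset of a neighbor of $v$ in $S$.*

Appendix A contains the proof.

## 4 Almost Global Synchronization of PCO Networks on General and Random Graphs

An initial condition *synchronizes* if every solution from it converges to the set where all phases agree modulo $2\pi$.

**Definition 1 (Synchronizing graph).** A connected graph is *synchronizing* if, at $l=1$, almost every initial condition synchronizes.

**Definition 2 (Silencing ring).** Let $k=2h+1\ge3$. A *silencing ring* is a family of disjoint nonempty sets $A_j\subseteq V$, $j\in\mathbb Z_k$, called *classes*, with union $S$, such that:

- (C1) no edge joins two different classes;
- (C2) every node outside $S$ has a neighbor in each *window* $W_j=A_{j+1}\cup\dots\cup A_{j+h}$.

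We need one known result.

**Lemma 1 ([4]; see also [5]).** *If $G$ is connected, $l\in(0,1]$, and the phases lie in an arc of length less than $\pi$, then the network synchronizes.*

The next two theorems are our main results. The first applies to every connected graph.

**Theorem 1.** *A connected graph is synchronizing if and only if it has no silencing ring. More precisely:*

*(a) If there is no silencing ring, every generic initial condition synchronizes in finite time for $l=1$. It also synchronizes for all $l$ close enough to 1, where the margin depends on the graph and on the initial condition.*

*(b) If there is a silencing ring with $k$ classes and $l>1-1/k$, then there is a nonempty open set of initial conditions from which no solution synchronizes and no node outside the ring ever fires.*

**Theorem 2.** *Fix $\eta\in(0,1)$ and let $p=p(N)$.*

*(a) If $(1+\eta)p^*\le p\le1-\eta$, then whp $G(N,p)$ is synchronizing. In particular, taking $p=1/2$, the proportion of labeled graphs on $N$ nodes that are synchronizing tends to one.*

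*(b) If $N^{-1/6}\le p\le(1-\eta)p^*$, then whp $G(N,p)$ is connected and not synchronizing. Moreover, whp, for every $l\in[1-1/\log N,1]$ there is a nonempty open set of initial conditions from which no solution synchronizes and only $O(\log N/p)$ nodes ever fire.*

Theorem 2 rests on the following lemmas, proved in Appendices B and C.

**Lemma 2.** *If $(1+\eta)p^*\le p\le1-\eta$, then whp $G(N,p)$ has no silencing ring.*

**Lemma 3.** *If $N^{-1/6}\le p\le(1-\eta)p^*$, then whp $G(N,p)$ has a silencing ring with fewer than $\log N$ classes and $O(\log N/p)$ nodes.*

**Remark 1.** The value of $p^*$ has a simple heuristic explanation. Near the threshold, the relevant rings have $k=(\log N)^{1-o(1)}$ classes of some size $\mu$. To find that many mutually nonadjacent classes one needs $\mu\gtrsim\log k\approx L$. The expected number of rings is large only if classes tend to contain isolated nodes, which needs $p\mu\lesssim\log\mu$. Both requirements can be met only when $p\lesssim\log L/L$.

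**Remark 2.** A null set of initial conditions has to be excluded at $l=1$. On a chain of three nodes whose ends are in exact antiphase, the middle node can be reset from phase $\pi$ forever.

We now prove the two theorems.

**Proof of Theorem 1.** (a) Let $l=1$, take a generic initial condition, and let $S$ be as in Proposition 1. If $S=V$, Proposition 1(b) gives synchrony in finite time. Suppose $S\ne V$. We construct a silencing ring by the reduction to an odd polygon that is familiar from Gale diagrams [19].

Let $\Phi$ be the set of final offsets of the nodes of $S$. By Proposition 1(a), $\Phi$ and $\Phi+1/2$ are disjoint. Around the circle, their union splits into $2k$ maximal blocks that belong alternately to $\Phi$ and to $\Phi+1/2$. The half turn shifts the blocks by $k$ places and exchanges the two kinds. Hence $k=2h+1$ is odd.

Let $A_j$ consist of the nodes of $S$ whose final offsets lie in the $j$th block of $\Phi$. Proposition 1(b) gives (C1). An open half circle that starts just after this block contains exactly the next $k$ blocks, and so it meets $\Phi$ in the offsets of $W_j$. Since $S\neq V$, Proposition 1(c) gives $h\ge1$ and (C2). This contradicts the hypothesis.

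For the second claim, suppose that $l_n\to1$ and that for each $n$ some solution from the given initial condition does not synchronize. By a diagonal argument we may assume that, for every $r$, the time of the $r$th jump, the firing node and the resulting state all converge. Since $Q$ has a closed graph, the limits form a solution for $l=1$. This solution is synchronized after finitely many jumps. For large $n$, Lemma 1 therefore applies after the same number of jumps, a contradiction.

(b) Choose $\theta>0$ with $4\theta<1/k-(1-l)$. For $j=1,\dots,k$, let $I_j$ be the open interval of radius $\theta$ about $(j-\frac12)/k$. Give the nodes of $A_j$ initial offsets in $I_j$, and give the nodes outside $S$ initial phases in $(0,2\pi\theta)$.

As long as no outside node has fired, the nodes of $A_j$ receive pulses only from $A_j$. Their offsets then stay in $I_j$, and each of them fires in every interval $n+I_j$, $n=0,1,\dots$. By (C2), an outside node waits at most $h/k+2\theta$ between pulses. A pulse received below $\pi$ leaves its phase below $(1-l)\pi$. By induction over the pulses, its phase never exceeds
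$$2\pi\Big(\frac{1-l}{2}+\frac hk+2\theta\Big)<\pi,$$
a bound that also holds before the first pulse. Thus no outside node ever fires, and the offsets of different classes remain separated. ∎

**Proof of Theorem 2.** In both ranges $p$ is far above the connectivity threshold $\log N/N$, so $G(N,p)$ is connected whp. Part (a) follows from Lemma 2 and Theorem 1(a). Part (b) follows from Lemma 3 and Theorem 1(b), because $k<\log N$ gives $1-1/\log N>1-1/k$. ∎

**Remark 3.** Any two classes of a ring are both avoided by some window. A node outside the ring therefore has three pairwise nonadjacent neighbors. Consequently every connected claw-free graph is synchronizing. This class contains complete graphs, chains and cycles.

## 5 Examples

Consider the star with three leaves, and let the leaves fire at intervals of $1/3$. They form a silencing ring with $k=3$. While the center is silent, its phase just before a pulse obeys $y^+=(1-l)y+2\pi/3$. The fixed point $2\pi/(3l)$ lies below $\pi$ exactly when $l>2/3$, which matches the bound of Theorem 1(b).

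Next, delete the edges of one triangle from the complete graph on $N\ge5$ nodes. The three nodes of the triangle form a silencing ring. This graph contains a spanning chain and is contained in the complete graph, and both of those are synchronizing. The property is thus not monotone, and general threshold theorems for monotone properties do not apply.

Finally, $p^*$ decays very slowly: it is about $0.37$ for $N=10^6$ and $0.31$ for $N=10^{100}$. Theorem 2 is asymptotic and makes no numerical prediction at such sizes.

## 6 Conclusions

At full coupling, a connected PCO network synchronizes from almost every initial condition exactly when its graph has no silencing ring. In the range $N^{-1/6}\le p\le1-\eta$, such rings disappear from $G(N,p)$ at $p=(1+o(1))\log\log\log N/\log\log N$.

We have not treated $p<N^{-1/6}$ or $p\to1$, nor proved the positive result for a fixed $l<1$. The measure of the basins of the silent states also remains open.

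## Appendix

## A Proof of Proposition 1

At $l=1$ a pulse copies the sender's offset to the receiver. A pulse is received at phase $\pi$ only if the two offsets differ by $1/2$, which genericity excludes. This proves (a).

Suppose that $i$ fires at time $t$. After all jumps at that instant, $i$ and its neighbors have phase 0. By (a), none of them fires during $(t,t+\frac12]$. Node $i$ therefore fires again at the first later instant at which a neighbor fires, or at $t+1$, whichever comes first. By induction, $i$ fires at every instant after $t$ at which a neighbor fires.

Once all nodes of $S$ have fired, the nodes of each component of $G[S]$ thus fire together. A component receives no pulses from outside itself, so its period is 1. This proves (b).

If (c) failed for $v$, then by (a) and (b) this node would receive no pulse during some interval longer than $1/2$. Its phase would exceed $\pi$, and it would fire. ∎

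## B Proof of Lemma 2

Here $(1+\eta)\log L/L\le a\le C$, so $1/a=o(L)$. Put $\delta=\eta/3$, so that $(1+\eta)(1-\delta)\ge1+\delta$. Write $K=|S|$ for the number of nodes in a ring.

### B.1 Rings are small

Let $t=\lceil3\log N/a\rceil$. The following two statements hold whp.

1. Any two disjoint sets of size $t$ are joined by an edge. The failure probability is at most $N^{2t}s^{t^2}$.
2. Let $U,U'$ be disjoint nonempty sets of size less than $t$. If at least $N^{1/4}$ nodes outside $U\cup U'$ have no neighbor in $U$, then one of them has a neighbor in $U'$. The failure probability is at most $N^{2t}s^{N^{1/4}}$.

Suppose a ring has $K>N^{1/3}$. By the first statement and (C1), one class, say $A_0$, contains all but fewer than $t$ nodes of $S$. Apply the second statement to $U=W_0$ and $U'=W_h$, whose union is $S\setminus A_0$. The resulting node is not in $A_0$, by (C1), and is not outside $S$, by (C2). This is a contradiction, so from now on $K\le N^{1/3}$.

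### B.2 A first moment bound

We will need to forget part of the order of the classes, so we count a more general object. A *fan* is a family of disjoint, possibly empty sets $B_i$, $i\in\mathbb Z_{2r}$, with union $S$, such that no edge joins different sets and every node outside $S$ has a neighbor in each $Y_i=B_{i+1}\cup\dots\cup B_{i+r}$.

For $1\le i\le r$, *step* $i$ is the pair $(B_i,B_{i+r})$. It has cardinalities $(b_i,b_i')$ and *size* $b_i+b_i'$. Putting $u_i=|Y_i|-K/2$, we have
$$u_i=u_{i-1}-b_i+b_i',\qquad u_{i+r}=-u_i.$$
A ring is a fan with $r=k$, $B_{2j}=A_j$, and the other sets empty. Each of its steps contains one class. Relabeling a fan cyclically, or merging consecutive steps, gives a fan.

Define $\xi=(N-K)e^{-aK/2}$ and $f_0(b)=(\xi e^{ab/2})^b/b!$. With $u^+=u-b+b'$, put
$$\omega(u;b,b')=f_0(b)f_0(b')\exp\Big\{-\tfrac\xi2(e^{au}+e^{-au^+})(1-s^b)-\tfrac\xi2(e^{-au}+e^{au^+})(1-s^{b'})\Big\}.\tag{2}$$
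We claim that the expected number of fans with given cardinalities is at most
$$2\prod_{i=1}^r\omega(u_{i-1};b_i,b_i').\tag{3}$$

There are at most $2(N-K)^K/\prod|B_i|!$ choices of the sets, and $(K^2-\sum|B_i|^2)/2$ pairs must be nonadjacent. So the expected number of mutually nonadjacent families is at most $2\prod f_0(|B_i|)$.

For a node outside $S$, the $2r$ events "a neighbor in $B_i$ and none in $Y_i$" are forbidden. They are disjoint, because for $i\ne i'$ either $B_i\subseteq Y_{i'}$ or $B_{i'}\subseteq Y_i$. The same holds with $Y_{i-1+r}$ in place of $Y_i$. Averaging the two bounds, the node violates the definition with probability at least
$$\tfrac12e^{-aK/2}\sum_{i\in\mathbb Z_{2r}}(e^{-au_i}+e^{au_{i-1}})(1-s^{|B_i|}).$$
The $N-K$ outside nodes are independent of one another and of $G[S]$. This proves (3).

For real $m>0$, define
$$\rho(m)=\frac{2\xi\sinh(am/2)}{m},\qquad g(m)=\frac{m}{e^{am}-1}\le\frac1a.$$
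The function $\rho$ is increasing, $\rho\ge a\xi$, and
$$a/2-1/m<(\log\rho)'<a/2.\tag{4}$$
For a step consisting of one class of size $m$, write $\rho=\rho(m)$ and $v=a(u-m/2)$. Then
$$\omega(u;m,0)=\omega(-u;0,m)=f_0(m)e^{-m\rho\cosh v},\qquad f_0(m)=\frac{(m\rho)^m}{m!\,(1-s^m)^m}.$$
With $I(\rho)=\rho-1-\log\rho$, Stirling's bound gives
$$f_0(m)\le e^{g(m)+m(1+\log\rho)},\qquad \omega(u;m,0)\le m^{-1/2}e^{g(m)-mI(\rho)-m\rho v^2/2}.\tag{5}$$
Let $m_0=(1-\delta)L$. The function $\rho$ depends on $K$, and we divide the values of $K$ into two cases.

### B.3 The case $\rho(m_0)\ge1$

Here $\xi\ge e^{-am_0/2}$, so $K\le L\log N$. Put $m_1=(1-7\delta/8)L$, $\theta=\delta/8$, and $f(m)=f_0(m)e^{-m\rho(m)}$. By (4), $\rho(m_1)\to\infty$. For all $m\ge1$,
$$f(m)f_0(m)^\theta\le e^{\theta(1-3\delta/4)L},\qquad f(m)\le e^{2L-m-a\xi/2}.\tag{6}$$
Indeed, (5) gives
$$\log(ff_0^\theta)\le\tfrac2a+m\big[(1+\theta)(1+\log\rho)-\rho\big],\qquad \log f+m+\tfrac{m\rho}2\le\tfrac1a+m\big[2+\log\rho-\tfrac\rho2\big].$$
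The two brackets are at most $\theta(1+\theta)$ and $2$, respectively, and both are negative for $m\ge m_1$. Since $1/a=o(L)$ and $(1+\theta)(1-7\delta/8)<1-3\delta/4$, (6) follows.

By (3), the expected number of rings with given class sizes is at most twice the product of the values of $f$ at these sizes.

*Suppose $k\le\log N/L^3$.* There are at most $K^k\le e^{2Lk}$ size vectors. By (6), the expected number of rings is at most $2e^{4Lk-K-a\xi/2}$. This is at most $N^{-c}$, because either $K\ge\log N/a$ or $\xi\ge\sqrt N/2$.

*Suppose $k>\log N/L^3$.* There are at most $(eK/k)^k=e^{o(Lk)}$ size vectors, and $k!\ge e^{(1-o(1))Lk}$. Consider first the vectors with $\prod f_0\le e^{(1-\delta/2)Lk}$. The expected number of *unordered* families with such sizes that satisfy (C1) is at most
$$e^{(1-\delta/2+o(1))Lk}/k!\le e^{-cLk}.$$
For every other vector, (6) gives $\prod f\le e^{-\theta\delta Lk/4}$. These vectors also contribute at most $e^{-cLk}$.

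Summing over the at most $(L\log N)^2$ pairs $(K,k)$ gives $o(1)$.

### B.4 The case $\rho(m_0)<1$

Since $\rho(K)=(N-K)(1-s^K)/K>1$, there is a unique $\mu\in(m_0,K)$ with $\rho(\mu)=1$. Put $\lambda=a\mu$. Then
$$\lambda\ge(1+\delta)\log\mu,\qquad \mu e^{-\lambda/2}\le\xi\le2\mu e^{-\lambda/2},\qquad K-\mu\ge\log N/a.\tag{7}$$
The first inequality holds because $m/\log m$ is increasing and $am_0\ge(1+\delta)\log L$. The second follows from $\rho(\mu)=1$, and the third from the second and the definition of $\xi$.

Increasing $K$ by one divides $\xi$ by at least $e^{a/2}$. By (4), the values of $\mu$ for different $K$ are therefore at least 1 apart. All estimates below are uniform in $K$.

**Merging.** Call a step of the ring *big* if its size is at least $\mu/4$, and relabel so that step 1 is big if any step is. The other steps form *runs*, possibly empty, between consecutive big steps. Merge a nonempty run of total size less than $\mu/4$ into one step. Merge a larger run greedily into steps with sizes in $[\mu/4,3\mu/4)$. It suffices to show that the expected number of the resulting fans is $o(1)$.

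We use matrices indexed by $u\in\mathbb Z+K/2$ with $|u|\le K/2$.

- $P$ has entries $P(u,u-m)=\omega(u;m,0)$ and $P(u,u+m)=\omega(u;0,m)$ for $m\ge\mu/4$, and zeros elsewhere.
- $R_n(u,u')$ is the sum, over the cardinality sequences of merged runs of total size $n$ that lead from $u$ to $u'$, of the product of their weights (2). We put $R_0=\mathrm{Id}$ and $R=\sum_nR_n$.
- $J$ is the matrix of the reflection $u\mapsto-u$.

By (3), the expected number of merged fans with $\kappa\ge1$ big steps is at most
$$2\operatorname{tr}\big((PR)^\kappa J\big).\tag{8}$$
A restriction on a step or run restricts the corresponding factor in (8).

**Big steps.** Fix $\varepsilon\in(0,1)$ with $(1+e^{-4\varepsilon})/2>1/(1+\delta)$. Call the entry $\omega(u;m,0)$ of $P$, and its mirror image $\omega(-u;0,m)$, *typical* if $a|m-\mu|\le\varepsilon$ and $|v|\le\varepsilon$. Write $P=P_0+P_1$, where $P_0$ holds the typical entries. By (4), $|\log\rho(m)|\ge a|m-\mu|/4$ for $m\ge\mu/4$.

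For typical entries $g(m)=O(\mu e^{-\lambda})=o(1)$, so (5) gives
$$\omega(u;m,0)\le C\mu^{-1/2}\exp\big\{-c\mu a^2\big[(m-\mu)^2+(u-m/2)^2\big]\big\}.$$
Summing these Gaussian bounds yields
$$\|P_0\|_F\le C(\mu^{-1/2}+\lambda^{-1}),\qquad\|P_0\|_1\le C\sqrt\mu.\tag{9}$$

The entries of $P_1$ with a given size $m$ sum to at most $e^{-cm}$. To see this, use (5) with $g(m)=o(m)$. If $a|m-\mu|>\varepsilon$, then $I(\rho)\ge c$ and
$$\sum_ue^{-m\rho v^2/2}\le1+\frac{C}{a\sqrt{m\rho}}\le Cm\,e^{I(\rho)}.$$
Otherwise $\rho\ge1/2$, and the sum is a Gaussian tail over $|v|>\varepsilon$. In particular $\|P_1\|_1\le e^{-c\mu}$.

**Runs.** A step with cardinalities $(b,b')$ acts as a weighted shift of norm at most $f_0(b)f_0(b')$. Summed over $b+b'=n$, these norms are at most $(2\xi e^{an/2})^n/n!$. By (7), this is at most $(C\lambda e^{-\lambda/8})^n$ when $\varepsilon/a\le n<3\mu/4$.

A merged run of size $n\ge\varepsilon/a$ consists of steps in this size range, and $n$ has at most $2^n$ compositions. Hence, with $\gamma=C\lambda e^{-\lambda/8}=o(1)$,
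$$\|R_n\|\le\gamma^n\quad(n\ge\varepsilon/a),\qquad\|R_n\|\le(4\xi)^n/n!\quad(n<\varepsilon/a).\tag{10}$$
In particular $\|R\|\le e^{4\xi}+1=e^{o(\mu)}$.

A better bound holds after a typical step. Such a step ends where $|u|\ge\mu/2-2\varepsilon/a$. Let $\Pi$ be the projection on these indices, so that $P_0=P_0\Pi$. For such $u$ and a step of size $1\le n<\varepsilon/a$, the exponent in (2) has absolute value at least
$$\tfrac\xi2e^{a|u|-an}(1-s^n)\ge\tfrac12e^{-4\varepsilon}\lambda n.$$
Thus $\|\Pi R_n\|\le\big(4\xi\exp\{-e^{-4\varepsilon}\lambda/2\}\big)^n$. The base is $o(1)$, by (7) and the choice of $\varepsilon$. With (10), this gives $\|\Pi R\|\le2$, and so
$$\sigma:=\|PR\|_F\le2\|P_0\|_F+\|P_1\|_1\|R\|\le C(\mu^{-1/2}+\lambda^{-1})=o(1).$$

**Summation over $K$ and $\kappa$.** By (1), the bound (8) is at most $2\sigma^\kappa$ for $\kappa\ge2$. The following five cases cover all possibilities.

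*i) $\mu\ge L^2$ and $\kappa\ge3$.* Since the values of $\mu$ are 1-separated, the total is at most $C\sum(\mu^{-3/2}+a^{-3}\mu^{-3})=O(1/L)$.

*ii) $\mu<L^2$ and $\kappa\ge L$.* The total is $O(L^22^{-L})$.

*iii) $\mu<L^2$ and $1\le\kappa<L$.* Since $K\ge c\log N$, some big step or run has size at least $L^4$. Measure big steps in $\|\cdot\|_1$ and runs in $\|\cdot\|$. That factor then has norm at most $e^{-cL^4}$, and each of the fewer than $2L$ others has norm at most $e^{L^2}$. By (1), the total is $o(1)$.

*iv) $\kappa\in\{1,2\}$.* Terms containing $P_1$ contribute at most $e^{-c\mu}$. If all big steps are typical, some run has size at least $n_0=\min\{\mu/2,\log N/(2a)\}$. For $\kappa=1$ this follows from (7). For $\kappa=2$, a typical step reverses the sign of $u$ and has $|u|\ge\mu/3$ at both ends. Since $u_r=-u_0$, one of the runs must also reverse the sign, and its size is at least $2\mu/3$. By (9), (10) and $\|P_0R\|\le1$, these terms contribute at most $C\mu\gamma^{n_0}$. The sum over $K\le N^{1/3}$ is $o(1)$.

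*v) $\kappa=0$.* The fan is a single run, and it contributes at most $2(K+1)\gamma^K$. The sum over $K\ge c\log N$ is $o(1)$. ∎

## C Proof of Lemma 3

We apply the second moment method, as is classical for cliques [20] (see [21] for dominating cliques), to a restricted family of rings.

### C.1 Parameters

Here $a=(1+o(1))p$. Put $\delta=\eta/4$,
$$h=\Big\lceil\frac{\log(Na)}{(1-\delta)\log L}\Big\rceil,\qquad k=2h+1.$$
Then $k\to\infty$ and $k<\log N$. Let $\mu>0$ solve $Ns^{h\mu}(1-s^\mu)=\mu$. With $\lambda=a\mu$ this reads $Na\,e^{-h\lambda}(1-e^{-\lambda})=\lambda$, so $\lambda=(1-\delta+o(1))\log L$. Put $K=\lceil k\mu\rceil$. The bounds on $p$ give
$$\mu\ge(1+3\delta)L,\qquad\mu e^{-\lambda}\ge\mu^{\delta/2},\qquad aK=2\log(Na)+O(\lambda),\qquad K\le N^{1/6+o(1)}.\tag{11}$$

For a family of $k$ classes of total size $K$, write $m_j=|A_j|$ and $H_j=|W_j|$. Let $w=\lfloor\sqrt\mu/\lambda\rfloor$, and call the sizes *admissible* if $|H_j-hK/k|\le w+1$ for all $j$.

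Since $S$ is the disjoint union of $A_j$, $W_j$ and $W_{j+h}$, we have $m_j=K-H_j-H_{j+h}$. As $k$ is odd, this formula is a bijection between integer vectors $(H_j)$ with sum $hK$ and integer vectors $(m_j)$ with sum $K$. Zero is the most frequent coordinate sum in $\{-w,\dots,w\}^k$, so there are at least $(2w+1)^k/(2wk+1)$ admissible size vectors. For each of them,
$$m_j=\mu+O(w),\qquad\nu_j:=Ns^{H_j}(1-s^{m_j})=\mu+O(\sqrt\mu).\tag{12}$$

We also list the classes in a second order, writing $A[t]=A_{th}$ and $W[t]=W_{th}$ for $t=1,\dots,k$. Then $S$ is the disjoint union of $W[t]$, $A[t]$ and $W[t+1]$. Fix an odd integer $M\ge1/\delta$, and call $t$ and $A[t]$ *marked* if $M$ divides $t$.

A silencing ring is *regular* if:

- its sizes are admissible;
- each unmarked class induces a connected graph;
- each marked class induces a connected graph plus one isolated node;
- $G[S]$ has maximum degree at most $D=\lceil\log N/\sqrt L\rceil$.

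For a family $\mathcal A=(A_j)$ with admissible sizes, let $E_{\mathcal A}$ be the event that it is a regular ring. Let $X_S$ count the regular rings with union $S$, and put $X=\sum_SX_S$.

### C.2 The first moment

We first show that, for $m=\mu+O(w)$,
$$\mathbb P\big(G(m,p)\text{ is connected with maximum degree at most }D\big)\ge\tfrac12(1-s^m)^m.\tag{13}$$
We use the exploration process as in [22]. Start from one node. At each stage, take an unprocessed discovered node and expose its pairs with the undiscovered nodes. The other $m-1$ nodes can be given independent discovery times $\tau$ with $\mathbb P(\tau>i)=s^i$. The graph is connected exactly when, for each $i<m$, at least $i$ of these times are at most $i$.

Condition on all times being at most $m$, an event of probability $(1-s^m)^{m-1}$. Then $\mathbb P(\tau=i)\le2a$ and $\mathbb P(\tau>i)\le s^i\min\{1,2a(m-i)\}$. At a first failure $i$, exactly $i-1$ times are at most $i$. This has probability at most
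$$\binom{m-1}{i-1}\mathbb P(\tau\le i)^{i-1}\,\mathbb P(\tau>i)^{m-i}\le\big(2e\,am\,e^{-am/2}\big)^{\min\{i,m-i\}},$$
and the sum over $i$ is $o(1)$. Counting the parent, the children and the unexposed pairs, each degree is dominated by $1+\mathrm{Bin}(2m,2a)$. Some degree exceeds $D$ with probability at most $m(4e\,am/D)^D=o(1)$. This proves (13).

Suppose an outside node has a neighbor in $S$ but violates (C2). Then there is exactly one $j$ for which it has a neighbor in $A_j$ and none in $W_j$. Hence a given outside node violates (C2) with probability $\beta=s^K+\sum_j\nu_j/N$. By (11) and (12),
$$N\beta=\sum_j\nu_j+o(1)=(1+o(1))K,\qquad(1-\beta)^{N-K}=(1+o(1))e^{-N\beta}.\tag{14}$$

Let $\pi_j$ be the probability that $G[A_j]$ has the required form. Condition (C1) forbids $\sum_jm_jH_j$ edges, so
$$\mathbb EX=(1+o(1))\sum_{\text{admissible sizes}}\ \prod_j\frac{\nu_j^{m_j}e^{-\nu_j}}{m_j!}\cdot\frac{\pi_j}{(1-s^{m_j})^{m_j}}.$$
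By (12), the first fraction is at least $c/\sqrt\mu$. By (13), the second is at least $1/2$ for an unmarked class. For a marked class it is at least
$$\frac{m_js^{m_j-1}(1-s^{m_j-1})^{m_j-1}}{2(1-s^{m_j})^{m_j}}\ge c\mu e^{-\lambda}\ge c\mu^{\delta/2}.$$
Therefore $\mathbb EX\ge(c/\lambda)^k\mu^{\delta\lfloor k/M\rfloor/2}/(3wk)$. Since $\log\lambda=o(\log\mu)$,
$$k^{-1}\log\mathbb EX\to\infty.\tag{15}$$

### C.3 Rings on the same set

We prove that
$$\mathbb E[X_S\mid E_{\mathcal A}]\le C^k.\tag{16}$$
Condition also on $G[S]$. It has $k$ components of size at least $\mu/2$, called *cores*, and $\lfloor k/M\rfloor$ isolated nodes. A regular ring $\mathcal A'$ on $S$ must place one core in each class and one isolated node in each marked class. Fix such a placement with admissible sizes.

Call $t$ *matched* if $W'[t]$ contains the same cores as some window of $\mathcal A$. Denote that window by $\widehat W[t]$, and put $d_t=|\widehat W[t]\setminus W'[t]|$. If $t$ is unmatched, put $d_t=\infty$.

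**The probability of a placement.** For an outside node, let $F_t$ be the event that it has no neighbor in $W'[t]$, a neighbor in $A'[t]$, and a neighbor in every $W_j\setminus W'[t]$. These events are disjoint. Each implies that the node satisfies (C2) for $\mathcal A$ and violates it for $\mathcal A'$. By Harris' inequality and (12),
$$\mathbb P(F_t)\ge(1-o(1))\frac\mu N\prod_j\big(1-s^{|W_j\setminus W'[t]|}\big).$$

Let $n_j$ be the number of cores in $W_j\setminus W'[t]$. All windows contain $h$ cores, so $n_j+n_{j'}$ is at least the cyclic distance from $j$ to $j'$. Taking $j'$ with $n_{j'}$ minimal shows that $\sum_{j:\,n_j\ge1}e^{-\lambda n_j/2}=o(1)$. Hence $\mathbb P(F_t)\ge(1-o(1))(\mu/N)(1-s^{d_t})$.

Under the conditioning, the outside nodes are independent. So $\mathcal A'$ satisfies (C2) with conditional probability at most
$$\exp\Big\{-(1-o(1))\mu\sum_t(1-s^{d_t})\Big\}\le k^{-q-\delta(k-|\Gamma|)}\exp\Big\{-2\sum_{t\in\Gamma}d_t\Big\},\tag{17}$$
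where $q$ is the number of unmatched indices and $\Gamma=\{t:d_t\le1/a\}$. Here we used $\mu\ge(1+3\delta)\log k$, $\delta<1/4$ and $\lambda\to\infty$. It remains to sum (17) over placements.

**Placing the cores.** There are at most $3^k$ choices of $\Gamma$ and of the unmatched set, and at most $2^k$ choices of the cores of $W'[1]$. Given the cores of $W'[t]$, the core of $A'[t]$ determines those of $W'[t+1]$. If $t+1$ is matched there are at most two choices, because a set of $h+1$ cores contains the cores of at most two windows of $\mathcal A$. Otherwise there are at most $k$ choices. The factor $k^{-q}$ in (17) pays for the latter, leaving $12^k$.

**Placing the isolated nodes.** Call a marked $t$ *resolved* if $\Gamma$ meets $\{t-M+1,\dots,t\}$. At most $(k-|\Gamma|)/M$ marked indices are unresolved. They can be filled in at most $k^{\delta(k-|\Gamma|)}$ ways, which (17) also pays for.

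For $1\le t,i\le k$, let $\chi_t(i)$ indicate that $A'[t]\subseteq W'[i]$. The definition of the windows gives
$$\chi_t(i)\equiv t+i+\mathbf 1\{i>t\}\pmod2.\tag{18}$$
Marked indices alternate in parity. Hence the numbers of isolated nodes in any two windows, of either family, differ by at most 2.

For an isolated node $y$, let $\psi_y(i)$ indicate that $y\in\widehat W[i]$, for $i\in\Gamma$. This vector is determined by the placement of the cores. Let $t(y)$ be the position of $y$ in $\mathcal A'$, and let $\Delta$ denote Hamming distance on the coordinates in $\Gamma$. Then
$$\sum_y\Delta(\psi_y,\chi_{t(y)})=\sum_{i\in\Gamma}\big|\widehat W[i]\,\triangle\,W'[i]\big|\le2\sum_{i\in\Gamma}d_i+2k.$$

By (18), if $t<t'$ have the same parity, then $\chi_t$ and $\chi_{t'}$ differ exactly on $(t,t']$. List the resolved indices of one parity in increasing order. Two that are $n$ places apart have $\Delta(\chi_t,\chi_{t'})\ge n$. Comparing with the one nearest to $\psi_y$, the triangle inequality gives
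$$\sum_{t\text{ resolved}}e^{-\Delta(\psi_y,\chi_t)}\le2\sum_{n\in\mathbb Z}e^{-|n|/2}\le C.$$
The sum of $\exp\{-2\sum_{t\in\Gamma}d_t\}$ over placements of the remaining isolated nodes is therefore at most $e^{2k}C^k$. This proves (16).

### C.4 The second moment

Put $T=\sqrt{\mathbb EX}$ and $Z=\sum_SX_S\mathbf 1\{X_S\le T\}$. By (15), (16) and Markov's inequality,
$$\mathbb EZ\ge(1-C^k/T)\,\mathbb EX=(1-o(1))\,\mathbb EX.$$
We split $\mathbb EZ^2$ according to the overlap $n=|S\cap S'|$ of the two sets.

*i) $an\le\frac54\log N$.* Drop the truncation, and fix families $\mathcal A$ on $S$ and $\mathcal A'$ on $S'$. Let $\mathcal I,\mathcal I'$ be the conditions that $E_{\mathcal A},E_{\mathcal A'}$ impose on $G[S]$ and $G[S']$. They are independent given $G[S\cap S']$.

Replacing $G[S\cap S']$ by a spanning forest with the same components preserves $\mathcal I'$. Each forest on $S\cap S'$ has probability at least $p^ns^{n^2/2}$. So the conditional probability of $\mathcal I'$ never exceeds $\mathbb P(\mathcal I')p^{-n}e^{an^2/2}$, and
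$$\mathbb P(\mathcal I\cap\mathcal I')\le\mathbb P(\mathcal I)\,\mathbb P(\mathcal I')\,p^{-n}e^{an^2/2}.$$

A node outside $S\cup S'$ satisfies (C2) for both families with probability $1-\beta-\beta'+\beta''$, where $\beta''$ is the probability that it violates both. By (14) and a union bound over pairs of windows,
$$N\beta''\le\zeta_n:=\min\{2K,\ 4e^{an}K^2/N\}.$$
Given $S$, the proportion of sets $S'$ with overlap $n$ is at most $\binom Kn(K/N)^n$. Using (14) again, overlap $n$ contributes at most
$$(1+o(1))(\mathbb EX)^2\cdot\binom Kn\Big(\frac{Ke^{an/2}}{Np}\Big)^ne^{\zeta_n}.$$

We bound the factor after the dot using (11) and $p\ge N^{-1/6}$. If $an\le\frac12\log N$, then $\zeta_n=o(1)$. The factor is then $1+o(1)$ for $n=0$, and at most $N^{-(1/4-o(1))n}$ for $n\ge1$. If $\frac12\log N<an\le\frac54\log N$, then $K\le5n$, so $\binom Kne^{\zeta_n}\le C^n$ and the factor is at most $N^{-(1/24-o(1))n}$. This range contributes at most $(1+o(1))(\mathbb EX)^2$ in total.

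*ii) $an>\frac54\log N$.* Bound the term of $S'$ by $T\,\mathbf 1\{X_{S'}\ge1\}$. If $X_{S'}\ge1$, each of the $i=K-n$ nodes of $S'\setminus S$ has at most $D$ neighbors in $S\cap S'$.

Given $E_{\mathcal A}$, the neighborhoods of these nodes in $S$ are independent, and each is conditioned on an increasing event. By Harris' inequality, each node has the stated property with probability at most
$$\mathbb P\big(\mathrm{Bin}(n,p)\le D\big)\le s^n(3e\log N/D)^D\le N^{-5/4+o(1)}.$$
There are at most $(KN)^i\le N^{(7/6+o(1))i}$ choices of $S'$. This range therefore contributes at most
$$T\,\mathbb EX\sum_{i\ge0}N^{-(1/12-o(1))i}\le2T\,\mathbb EX=o\big((\mathbb EX)^2\big).$$

Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. Whp there is a regular ring, and it has $k<\log N$ classes and $K=O(\log N/p)$ nodes. ∎
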